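# Loading a Neural Network with Any Sigmoidal Activation Function Is Either Trivial or NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of *loading* a fixed neural architecture with binary examples. Blum and Rivest conjectured that it is hard for sigmoidal activations. DasGupta, Siegelmann and Sontag pointed out that some sigmoids can load every training set, and asked which activations make loading intractable. We prove that this is the only way the conjecture can fail. For every sigmoidal activation, and every fixed architecture in which at least two nodes read the input, either all Boolean functions can be loaded or loading is NP-hard. We assume no continuity, monotonicity, margin, or bound on the weights or the VC dimension.

The result follows from a theorem about arbitrary hypotheses. If a class of Boolean functions contains the intersections of two halfspaces, is closed under substituting constants and literals for variables, and misses even one function, then its consistency problem is NP-hard. Consequently, unless RP = NP, intersections of two halfspaces cannot be PAC-learned with *any* hypothesis class that is closed under these substitutions and misses a function.

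## 1 Introduction

A feedforward network is built from nodes that compute

$$y=\sigma\Big(\sum_i a_iu_i+b\Big),\tag{1}$$

where the $u_i$ are inputs or outputs of earlier nodes and $\sigma$ is the activation function. The loading problem asks whether the weights of a given architecture can be chosen to reproduce a given training set. One would like to know whether a good choice of $\sigma$ can make this problem easy.

Blum and Rivest [5] proved NP-completeness for two hidden threshold nodes and conjectured the same for sigmoidal nodes. DasGupta, Siegelmann and Sontag [10] proved it for the saturated linear activation. They also noted an obstacle to any general answer: Sontag [22] had constructed analytic sigmoids that load all data. They asked which of these two extremes other activations resemble, and whether the intractable activations can be characterized. Later work treated sigmoids under side conditions, such as a restricted output threshold (Šíma [21]), a linear output with a regular activation (Jones [13]), or a separation margin (DasGupta and Hammer [9]).

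We show that for sigmoidal activations there is nothing between the two extremes. A single Boolean function that the architecture cannot compute makes its loading problem NP-hard. This holds at every fixed depth, so it also addresses the question in [10] about networks with more layers.

The proof uses only one property of the network for its soundness: some fixed function cannot be obtained from it by substitution of variables. It therefore also rules out changes of representation. Pitt and Valiant [18] showed that 2-term DNF is hard to learn as 2-term DNF but easy to learn as 2-CNF. Similarly, the exclusive-or of two halfspaces can be learned as a quadratic threshold function. Our theorem says that no such remedy exists for the intersection of two halfspaces.

The closest earlier result in this direction is due to Khot and Saket [14]. They excluded, even for weak learning, hypotheses that are functions of a constant number of halfspaces. Minsky and Papert [15] showed that one polynomial threshold function of constant degree cannot represent all such intersections; see also [20]. Bhattacharyya, Ghoshal and Saket [4] noted that no NP-hardness was known against intersections of polynomial threshold functions. These classes are all special cases of our theorem, which also covers classes of exponential VC dimension. Some restriction on the hypotheses is to be expected, because there are barriers to proving NP-hardness without one [1].

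An arbitrary hypothesis has no coefficients from which to decode a solution. Our main tool is instead an invariance principle, in the spirit of [16], for functions that omit a pattern. Such a function cannot distinguish product distributions with matching low-order marginals, once the distributions are made equal on a bounded number of coordinates. The use of matching moments in reductions follows [12]. The use of large noise to expose a few labels, on several independent constraints at once, follows [14, 4].

The plan of the paper is:

- Section 2 defines the model and records a counting lemma.
- Section 3 proves the dichotomy and its consequence for learning. Two lemmas are proved in the appendix.
- Section 4 treats other networks and hypothesis classes.
- Section 5 lists open problems.

We first fix the source of hardness and the learning model.

### 1.1 Label Cover

NP-hardness refers to deterministic polynomial-time many-one reductions. We reduce from the following problem.

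INSTANCE: A bipartite graph, a label set $\Gamma$, and a map $p_e:\Gamma\to\Gamma$ for each edge $e=(u,v)$.

QUESTION: Is there a labeling $y$ of the vertices that *satisfies* every edge, meaning $p_e(y(u))=y(v)$?

For every $\epsilon_0>0$ there is a fixed $\Gamma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\epsilon_0$ fraction of the edges [2, 19].

### 1.2 Learning with a hypothesis class

A class of Boolean functions is *learnable with* a class $\mathcal F$ if there is a randomized algorithm with the following properties. It receives examples of a target in the class, drawn from an arbitrary distribution on $\{0,1\}^n$. It runs in time polynomial in $n$ and $1/\epsilon$. With probability at least $2/3$ it returns a hypothesis of error at most $\epsilon$. Every hypothesis it returns belongs to $\mathcal F$ and can be evaluated in polynomial time.

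## 2 Preliminaries and previous works

### 2.1 Architectures and the loading problem

An *architecture* $\mathcal A$ is a finite directed acyclic graph with one sink, an activation at each node, and a set of *reading nodes*. Each node computes (1) from its predecessors, and a reading node also receives $x_1,\dots,x_n$. The sink is a threshold node: it outputs 1 if its argument is positive and 0 otherwise. All weights and biases are arbitrary reals.

The architecture is fixed and $n$ varies. Write $\mathcal F(\mathcal A)$ for the class of Boolean functions it computes. The *consistency problem* for a class $\mathcal F$ asks whether some member of $\mathcal F$ agrees with a given list of labeled points of $\{0,1\}^n$. The *loading problem* is the consistency problem for $\mathcal F(\mathcal A)$.

**Definition 2.1** A function $\sigma:\mathbb R\to\mathbb R$ is *step-like* if one of the four functions $\pm\sigma(\pm x)$ has a finite limit $a$ at $-\infty$ and has $\liminf$ greater than $a$ at $+\infty$.

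Every *sigmoidal* function, meaning one with distinct finite limits at $\pm\infty$, is step-like. So are the ReLU, softplus and exponential functions.

### 2.2 Projections

A function $g(t_1,\dots,t_k)$ is a *projection* of $f$ if it is obtained by replacing each variable of $f$ by $0$, $1$, some $t_j$ or some $1-t_j$. A class is *closed* if it contains the projections of its members. It is *proper* if it misses some Boolean function.

Call $f$ *$m$-free* if some Boolean function of $m$ variables is not a projection of $f$. Projections of $m$-free functions are $m$-free. For every proper closed class there is an $m\ge2$ such that all its members are $m$-free.

### 2.3 Counting grids

A *grid* is an array $t\mapsto f(x(t))$ on $[N]^m$, where $f$ is $m$-free and each bit of $x(t)$ depends on at most one coordinate of $t$. The following is a standard higher-arity form of the Sauer–Shelah lemma; compare [7].

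**Lemma 2.1** *For fixed $m$, the number of grids is at most $\exp(\zeta(N)N^m)$, where $\zeta(N)\to0$.*

**Proof.** There are finitely many choices for the omitted function $D$, so fix one. The restriction of a grid to a box $\{a_1,b_1\}\times\dots\times\{a_m,b_m\}$, with $a_j\neq b_j$, is a projection of $f$ and hence differs from $D$. A set shattered by these grids therefore contains no box. By Erdős's box theorem [11], such a set has $o(N^m)$ elements. The Sauer–Shelah lemma gives the bound. □

Thus a random grid has entropy at most $\zeta(N)N^m$, in natural units. We combine this with one inequality. If $b_i$ are independent uniform signs, $W$ is a finite-valued random variable, and $0\le g_i\le1$, then

$$\sum_i\big(\mathbb E[b_i\,g_i(W)]\big)^2\le2\sum_iI(b_i;W)\le2H(W).\tag{2}$$

The first step is Pinsker's inequality, and the second uses the independence of the $b_i$.

## 3 The Loading Problem for Arbitrary Sigmoidal Activations

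Our main result is the following.

**Theorem 3.1** *Let $\mathcal A$ have at least two reading nodes, and let its hidden activations be step-like. Then either $\mathcal A$ computes every Boolean function, or its loading problem with binary inputs is NP-hard.*

Both cases occur for the three-node network [22, 10]. We deduce the theorem from a statement that does not mention networks.

**Theorem 3.2** *For every $m\ge2$ there is $\epsilon_m>0$ such that it is NP-hard to distinguish the following cases, given a list of labeled binary vectors.*

*(a) Some intersection of two halfspaces is consistent with the list.*

*(b) Every $m$-free function misclassifies at least an $\epsilon_m$ fraction of the list.*

**Corollary 3.1** *Unless RP = NP, intersections of two halfspaces are not learnable with any proper closed class, and for no architecture as in Theorem 3.1 is $\mathcal F(\mathcal A)$ learnable with $\mathcal F(\mathcal A)$.*

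The argument has five parts:

1. Two lemmas on what an $m$-free function cannot detect [subsection 3.1].
2. Two gadgets of constant size [subsection 3.2].
3. The reduction [subsection 3.3].
4. Its soundness [subsection 3.4].
5. The application to networks [subsection 3.5].

The corollary follows in subsection 3.6. From now on $m\ge2$ is fixed.

### 3.1 What an $m$-free Function Cannot Detect

We divide the variables into $L$ *blocks* of $w$ bits. Two distributions on $\{0,1\}^w$ are *$d$-matched* if they have the same marginal on every set of at most $d$ bits. No constant in the next two lemmas depends on $L$.

**Lemma 3.1 (smoothing)** *For all $w$ and $\eta>0$ there is a distribution $\varphi$ of full support on $\{0,1\}^w$ with the following property. Let $f$ be $m$-free. Suppose $f=b$ at every point that differs from $x$ in fewer than $m$ bits of each block. Then*

$$\Pr_{\xi\sim\varphi^L}[f(x\oplus\xi)\ne b]\le\eta .$$

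**Lemma 3.2 (invariance)** *There is $d=d(m)$ such that for all $w,k$ and $\delta,\eta>0$ there is $K$ with the following property. Let $f_1,\dots,f_k$ be $m$-free. For each $s\le k$ and each block $i$, let $\mu^-_{s,i},\mu^+_{s,i},\kappa_{s,i}$ be distributions on $\{0,1\}^w$ with all probabilities at least $\delta$, the first two being $d$-matched. Then there are $q_1,\dots,q_L\in[0,1]$, at most $K$ of them nonzero, such that the distributions*

$$P_s^\pm=\bigotimes_i\big((1-q_i)\mu^\pm_{s,i}+q_i\kappa_{s,i}\big)$$

*satisfy $|\mathbb E_{P_s^+}f_s-\mathbb E_{P_s^-}f_s|\le\eta$ for every $s$.*

Both lemmas are proved in the appendix. We fix $d=d(m)$.

### 3.2 The Quadrant and Switch Gadgets

The first gadget is a dual form of the theorem of Minsky and Papert [15].

**Lemma 3.3** *There are finitely supported distributions $\rho^+,\rho^-$ on $\mathbb Z^2$ with equal moments up to degree $d$, such that every point of $\rho^+$ has both coordinates positive and every point of $\rho^-$ has a negative coordinate.*

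**Proof.** No nonzero polynomial is nonnegative at the rational points of the open positive quadrant and nonpositive at those of the other three. To see this, take $|x_1|\gg|x_2|\gg1$, where the polynomial has the sign of its lexicographically leading term. The signs of a single term in the four quadrants have product $+1$, whereas the required signs have product $-1$.

The unit sphere of polynomials of degree at most $d$ is compact, so a finite set of these rational points already excludes all of them. Map each point to its vector of monomials of degree at most $d$. No hyperplane strictly separates the images of the two kinds of points, so their convex hulls meet. This gives the two distributions. Rescale to clear denominators. □

The second gadget is made of *pieces*. A piece has a left side and a right side. Each side has $A$ *noise switches* and $A$ *mark switches*, so a setting of a piece lies in $\{0,1\}^{4A}$. Let $a,b$ count the noise and mark switches that are on at the left, and $a',b'$ those at the right. A setting is *one-sided* if $a=b=0$ or $a'=b'=0$. Define

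$$\mathrm{lo}=\begin{cases}1&\text{if }a,b,a',b'\ge1\\0&\text{otherwise,}\end{cases}\qquad\mathrm{hi}=\begin{cases}0&\text{if the setting is one-sided}\\b+b'&\text{otherwise.}\end{cases}$$

**Lemma 3.4** *There are integers $A,r\ge1$ and $\Theta\ge0$ such that no $m$-free function $g(s_1,\dots,s_r)$ of the switches of $r$ pieces satisfies both*

$$\sum_j\mathrm{hi}(s_j)\le\Theta\ \Rightarrow\ g(s)=0,\qquad\quad\sum_j\mathrm{lo}(s_j)>\Theta\ \Rightarrow\ g(s)=1.\tag{3}$$

**Proof.** We first claim that for some $A$, no polynomial $\Phi$ of degree at most $d$ on $\{0,1\}^{4A}$ satisfies $\mathrm{lo}\le\Phi\le\mathrm{hi}$.

Suppose there is one for every $A$. Averaging over permutations within the four sets of switches makes it a polynomial in $(a,b,a',b')$ of degree at most $d$. Its values on $\{0,\dots,d\}^4$ bound its coefficients. A subsequence therefore converges to a polynomial with $\mathrm{lo}\le\Phi\le\mathrm{hi}$ on $\mathbb N^4$. Since $0\le\Phi\le b+b'$, this polynomial is independent of $(a,a')$ and has degree at most one in $(b,b')$. The one-sided settings make it vanish when $b=0$ and when $b'=0$. Hence $\Phi=0$, contradicting $\Phi(1,1,1,1)\ge1$.

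Fix $A$ as in the claim. By separation, some linear functional vanishes on the polynomials of degree at most $d$ and is positive on the box $\{\mathrm{lo}\le\Phi\le\mathrm{hi}\}$. Its positive and negative parts, once normalized, are $d$-matched distributions $\nu^+,\nu^-$ with

$$\mathbb E_{\nu^-}\mathrm{hi}<c<\mathbb E_{\nu^+}\mathrm{lo}$$

for some $c>0$. Mix both with a small amount of the uniform distribution to give them full support while keeping these inequalities.

Put $\Theta=\lfloor cr\rfloor$ and suppose an $m$-free $g$ satisfies (3). Apply Lemma 3.2 with the pieces as blocks, $\mu^\pm=\nu^\pm$, $\kappa$ uniform and $\eta=1/2$. The number of altered blocks is bounded independently of $r$. By Chebyshev's inequality and (3), $\mathbb E_{P^-}g=O(1/r)$ and $\mathbb E_{P^+}g=1-O(1/r)$. This is a contradiction for large $r$. □

### 3.3 The Reduction

**Constants.** Take $A,r,\Theta$ from Lemma 3.4, and number the switches of the $r$ pieces from $1$ to $\Lambda=4Ar$. Let $R_0$ be the largest absolute value of a coordinate in $\rho^\pm$. Set

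$$C=4rm,\qquad S_\ell=\Lambda C(R_0+1)^\ell,\qquad R=R_0S_\Lambda .$$

The scales $S_\ell$ satisfy

$$S_\ell\ge\Lambda C+R_0\sum_{\ell'<\ell}S_{\ell'}.\tag{4}$$

**Slots and blocks.** A *slot* consists of $2R$ bits of weight $(1,0)$, $2R$ bits of weight $(0,1)$, and $R$ bits of weight $(-1,-1)$. Its *value* is the sum of the weights of the bits that are 1.

To *encode* an integer point $(v_1,v_2)\in[-R,R]^2$, set the third group to all ones. Independently fill the first two groups with uniformly random strings having $R+v_1$ and $R+v_2$ ones. The slot then has value $(v_1,v_2)$. The probability that $k$ given bits are all 1 is a polynomial in $(v_1,v_2)$ of degree at most $k$. So the encodings of $S_\ell\rho^+$ and $S_\ell\rho^-$ are $d$-matched.

A block consists of $A$ *noise slots* and $A$ *mark slots*, so $w=10AR$. Its value is the sum of the values of its slots.

**The examples.** Take a Label Cover instance with soundness $\epsilon_0$, to be fixed in subsection 3.4. Create one block of variables for each triple $(j,u,\alpha)$, where $j\in[r]$, $u$ is a vertex and $\alpha\in\Gamma$.

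Consider a tuple of edges $e_j=(u_j,v_j)$, $j\in[r]$. The blocks $(j,u_j,\cdot)$ and $(j,v_j,\cdot)$ form the left and right sides of its piece $j$. A *local labeling* $y$ chooses for each $j$ a pair of labels satisfying $e_j$, and thus selects $2r$ blocks. Let $V_y(x)\in\mathbb Z^2$ be the total value of these blocks. Let $h_y(x)=1$ if both coordinates of $V_y(x)$ exceed $(\Theta+\frac12)C$, and $h_y(x)=0$ otherwise.

> For each tuple, consider every binary vector $x$ that is zero outside the blocks of the tuple. If $h_y(x)$ is the same for all local labelings $y$, add $x$ to the list with that label.

Each tuple contributes at most $2^{2r|\Gamma|w}$ examples, so the construction takes polynomial time.

**Completeness.** Suppose a labeling $y$ satisfies all edges. Add up the values of all blocks $(j,u,y(u))$, and test whether both coordinates exceed $(\Theta+\frac12)C$. This is an intersection of two halfspaces. On the examples of any tuple it agrees with a local labeling, so it is consistent with the list.

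### 3.4 Soundness of the Reduction

Assume that no labeling satisfies more than an $\epsilon_0$ fraction of the edges, and let $f$ be $m$-free. We extract short lists of labels from $f$. We then show that $f$ errs on every tuple whose lists are incompatible, because otherwise some projection of $f$ would satisfy (3).

**Switching slots off.** Fix a tuple. Let each switch control the corresponding slot in all blocks on its side of its piece. For $s\in\{0,1\}^\Lambda$, let $x^s$ be $x$ with all slots whose switches are off set to zero. Put $f_s(x)=f(x^s)$, with the variables outside the tuple set to zero. Each $f_s$ is $m$-free.

Let $\eta=2^{-\Lambda-2}$. Take $\varphi$ from Lemma 3.1, and let $\delta$ be its least probability. To *smooth* a distribution is to add, modulo 2, an independent sample of $\varphi$ to each block of the tuple. Smoothing preserves $d$-matching, commutes with mixing, and makes all probabilities in a block at least $\delta$. Take $K$ from Lemma 3.2 with $k=2^\Lambda$, and choose $\tau>0$ with

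$$2K\sqrt{\tau\delta^{-K}}\le\eta .$$

Define $d$-matched distributions $\mu_i^+,\mu_i^-$ on block $i$ as follows. The mark slots are zero. The noise slots are independent, and the one controlled by switch $\ell$ encodes a sample of $S_\ell\rho^\pm$.

**The lists.** Let $f_s=\sum_Jf_s^J$ be the orthogonal (Efron–Stein) decomposition with respect to the smoothing of $\bigotimes_i\mu_i^+$, where $J$ ranges over sets of blocks [17, Chapter 8]. Put

$$I_i(s)=\sum_{J\ni i,\ |J|\le K}\|f_s^J\|_2^2,\qquad\text{so that}\qquad\sum_iI_i(s)\le K.$$

Call block $i$ *listed* if $I_i(s)\ge\tau$ for some $s$ that turns off the whole opposite side of its piece. Each side has at most $B=2^\Lambda K/\tau$ listed blocks. None of the constants so far depends on $\Gamma$, so we may set $\epsilon_0=1/(2rB^2)$.

Fix $j$ and all edges other than $e_j$. When the right side of piece $j$ is off, $f_s$ does not depend on the choice of $v_j$. The labels listed on the left therefore depend only on $u_j$. Likewise those on the right depend only on $v_j$.

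Give each vertex a random label from its list, or any label if the list is empty. An edge that some pair of listed labels satisfies is then satisfied with probability at least $B^{-2}$. So such edges form at most a $B^2\epsilon_0=1/(2r)$ fraction. By a union bound over $j$, at least half of all tuples have the following property:

(♣) In every piece, every local labeling selects at least one unlisted block.

Suppose that $f$ is correct on all examples of a tuple satisfying (♣). We derive a contradiction.

Changing fewer than $m$ bits per block changes each coordinate of $V_y$ by less than $2rm=C/2$. Lemma 3.1 therefore gives two facts, for every $x$ and $s$.

(I) If for every local labeling $y$ some coordinate of $V_y(x^s)$ is at most $\Theta C$, then $\mathbb E_\xi f_s(x\oplus\xi)\le\eta$.

(II) If for every local labeling $y$ both coordinates are at least $(\Theta+1)C$, then $\mathbb E_\xi f_s(x\oplus\xi)\ge1-\eta$.

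**The distributions.** Under $\kappa_i^*$ the noise slots are zero. Each mark slot encodes $(C,C)$ if $i$ is unlisted, and is zero if $i$ is listed. Let $\kappa_{s,i}$ be the all-zero block if $s$ is one-sided on the piece of $i$, and let $\kappa_{s,i}=\kappa_i^*$ otherwise.

Apply Lemma 3.2 to the functions $f_s$ and the smoothings of $\mu_i^\pm$ and $\kappa_{s,i}$. We obtain numbers $q_i$, supported on a set $H$ of at most $K$ blocks, and smoothed distributions $P_s^\pm$. Let $P^*$ be the smoothing of

$$\bigotimes_i\big((1-q_i)\mu_i^++q_i\kappa_i^*\big).$$

This distribution does not depend on $s$.

*Case 1: $\sum_j\mathrm{lo}(s_j)>\Theta$.* Draw $x$ from $P^*$ before smoothing, and fix $y$. All slot values are nonnegative. In a piece with $\mathrm{lo}=1$, consider an unlisted block selected by $y$, which exists by (♣). Either all its noise slots or all its mark slots have both coordinates at least $C$. A switch of each kind is on, so the block contributes at least $C$ to both coordinates of $V_y(x^s)$. By (II),

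$$\mathbb E_{P^*}f_s\ge1-\eta .$$

*Case 2: $\sum_j\mathrm{hi}(s_j)\le\Theta$.* Draw $x$ from $P_s^-$ before smoothing, and fix $y$. Each switch controls exactly one slot among the selected blocks.

If some selected noise slot is nonzero in $x^s$, take the one with the largest index $\ell$. One of its coordinates is at most $-S_\ell$, and by (4) that coordinate of $V_y(x^s)$ is at most $0$. Otherwise only mark slots contribute, and each coordinate is at most $C\sum_j\mathrm{hi}(s_j)\le\Theta C$. By (I), $\mathbb E_{P_s^-}f_s\le\eta$. Lemma 3.2 then gives $\mathbb E_{P_s^+}f_s\le2\eta$.

It remains to pass from $P_s^+$ to $P^*$. Outside $H$ both use the smoothed $\mu_i^+$. Under either one, the expectation of $f_s$ given the blocks in $H$ is

$$G=\sum_{J\subseteq H}f_s^J .$$

The two distributions differ only at unlisted blocks $i\in H$ in one-sided pieces. If the side of $i$ is off, then $f_s$ ignores block $i$. Otherwise the opposite side is off, so $I_i(s)<\tau$. The terms of $G$ that involve $i$ then sum to a function of norm at most $\sqrt\tau$. Every setting of $H$ has probability at least $\delta^K$, so this function is bounded pointwise by $\sqrt{\tau\delta^{-K}}$. Changing all such blocks thus changes $G$ by at most $2K\sqrt{\tau\delta^{-K}}\le\eta$, and

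$$\mathbb E_{P^*}f_s\le3\eta .$$

**Proof of Theorem 3.2.** Since $3\eta\,2^\Lambda<1$, there is one point $x$ at which $f_s(x)=1$ for all $s$ in Case 1 and $f_s(x)=0$ for all $s$ in Case 2. For this $x$, the function $g(s)=f(x^s)$ is a projection of $f$ and satisfies (3). This contradicts Lemma 3.4.

So $f$ misclassifies an example from each of at least half of the tuples. This gives (b) with $\epsilon_m=2^{-2r|\Gamma|w-1}$. Completeness gave (a). □

**Remark 3.1** *The examples have bounded Hamming weight, and the two halfspaces in case (a) have weights in $\{-1,0,1\}$.*

### 3.5 Loading Is Trivial or NP-hard

**Proof of Theorem 3.1.** The class $\mathcal F(\mathcal A)$ is closed, because a substitution can be absorbed into the weights and biases of the reading nodes. We show that it contains every intersection of two halfspaces.

Write the intersection as $\{\ell_1<0,\ \ell_2<0\}$, where $\ell_1,\ell_2$ are affine and have absolute value at least 1 on the cube. Assign $\ell_1$ and $\ell_2$ to two reading nodes, and the constant function $-1$ to all other nodes. Keep one outgoing edge at each hidden node and give the others weight zero. The remaining edges form a tree. The signs in Definition 2.1 can be absorbed into the weights.

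Say that a node *signals* a Boolean function $g$ if there are constants $a$ and $c>0$ with the following property. For every $\epsilon>0$, the weights in its subtree can be set so that its output is within $\epsilon$ of $a$ when $g=0$, and at least $a+c$ when $g=1$.

Suppose a node is assigned $\ell$, and its children, with outputs $y_i$ and constants $a_i,c_i$, signal functions $g_i$. For small $\epsilon$, the quantity

$$\ell(x)+(\max|\ell|+2)\sum_i\frac{y_i-a_i}{c_i}$$

is at least $1/2$ if $\ell(x)>0$ or some $g_i(x)=1$, and at most $-1/2$ otherwise. A large multiple of it makes a hidden node signal this disjunction. At the sink we use its negative. By induction the network computes the intersection.

If $\mathcal F(\mathcal A)$ is proper, all its members are $m$-free for some $m$. The lists in case (a) of Theorem 3.2 can then be loaded, and those in case (b) cannot. □

### 3.6 Learning with Arbitrary Hypotheses

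**Proof of Corollary 3.1.** We use the argument of [18]. Suppose intersections of two halfspaces are learnable with a class of $m$-free functions. Given a list from Theorem 3.2, run the learner on the uniform distribution over the list, with error parameter below the reciprocal of its length. Accept if it returns a consistent hypothesis within its time bound. We accept with probability at least $2/3$ in case (a), and never in case (b). Hence RP = NP.

This also covers $\mathcal F(\mathcal A)$ when that class is proper. Otherwise its VC dimension is $2^n$, and learning requires exponentially many examples [6]. □

## 4 Other Classes Which Are Hard to Load

Theorem 3.2 applies to every proper closed class that contains the intersections of two halfspaces. A class is proper as soon as it has fewer than $2^{2^n}$ members on $n$ variables, for a single $n$. For example, for fixed $k\ge2$, consistency is NP-hard for the class of arbitrary Boolean functions of $k$ polynomial threshold functions of degree $k$. It remains so if we also allow $k$ polynomials of degree $k$ over a fixed finite field.

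The dichotomy also extends beyond step-like activations. For $\sigma(x)=\max(x,cx)$ with $c<1$, the function $\min(u,v)$ is an affine function minus $\sigma(u-v)/(1-c)$. A second hidden node with a large bias supplies the affine part. So the three-node network with this activation computes all intersections of two halfspaces.

Finally, we can determine which fixed combinations of threshold nodes are helped by a change of representation.

**Theorem 4.1** *Assume RP ≠ NP, and fix $g:\{0,1\}^k\to\{0,1\}$. The functions $g(h_1,\dots,h_k)$, where the $h_i$ are halfspaces, are learnable with some proper closed class if and only if $g$ is affine over $GF(2)$.*

**Proof.** If $g$ is affine, the target is the sign of a product of at most $k$ affine functions. Linear programming learns it as a polynomial threshold function of degree $k$ [6]. These functions form a proper closed class.

If $g$ is not affine, some mixed second difference of $g$ over $GF(2)$ is nonzero. Fixing the other $k-2$ arguments then leaves a conjunction of two literals or its negation. Constants and complements of halfspaces are halfspaces. So Corollary 3.1 applies, after complementing targets and hypotheses if necessary. □

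## 5 Conclusion and Open Problems

For sigmoidal activations and binary inputs, loading is NP-hard unless the network can fit every Boolean function. No proper closed hypothesis class avoids the difficulty. We make no claim of membership in NP, since the activation need not be computable. Some questions remain.

- Does the dichotomy hold for all continuous non-affine activations? Our proof needs the network to compute intersections of two halfspaces.
- If an architecture computes every Boolean function, how hard can its loading problem be for rational inputs?
- Can $\epsilon_m$ in Theorem 3.2 be replaced by any constant below $1/2$?

## References

[1] Applebaum, B., Barak, B., and Xiao, D., "On basing lower-bounds for learning on worst-case assumptions," *Proc. 49th FOCS*, 2008.

[2] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M., "Proof verification and the hardness of approximation problems," *J. ACM*, **45**(1998).

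[3] Babai, L., Nisan, N., and Szegedy, M., "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comp. Syst. Sci.*, **45**(1992).

[4] Bhattacharyya, A., Ghoshal, S., and Saket, R., "Hardness of learning noisy halfspaces using polynomial thresholds," *Proc. COLT*, 2018; arXiv:1707.01795.

[5] Blum, A., and Rivest, R. L., "Training a 3-node neural network is NP-complete," *Neural Networks*, **5**(1992).

[6] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K., "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, **36**(1989).

[7] Chernikov, A., Palacín, D., and Takeuchi, K., "On $n$-dependence," *Notre Dame J. Formal Logic*, **60**(2019).

[8] Chernikov, A., and Towsner, H., "Hypergraph regularity and higher arity VC-dimension," arXiv:2010.00726.

[9] DasGupta, B., and Hammer, B., "On approximate learning by multi-layered feedforward circuits," *Theoretical Computer Science*, **348**(2005).

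[10] DasGupta, B., Siegelmann, H. T., and Sontag, E., "On the complexity of training neural networks with continuous activation functions," *IEEE Trans. Neural Networks*, **6**(1995).

[11] Erdős, P., "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, **2**(1964).

[12] Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y., "Agnostic learning of monomials by halfspaces is hard," *SIAM J. Computing*, **41**(2012).

[13] Jones, L. K., "The computational intractability of training sigmoidal neural networks," *IEEE Trans. Information Theory*, **43**(1997).

[14] Khot, S., and Saket, R., "On hardness of learning intersection of two halfspaces," *Proc. 40th STOC*, 2008.

[15] Minsky, M., and Papert, S., *Perceptrons*, MIT Press, 1969.

[16] Mossel, E., O'Donnell, R., and Oleszkiewicz, K., "Noise stability of functions with low influences: invariance and optimality," *Annals of Math.*, **171**(2010).

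[17] O'Donnell, R., *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[18] Pitt, L., and Valiant, L. G., "Computational limitations on learning from examples," *J. ACM*, **35**(1988).

[19] Raz, R., "A parallel repetition theorem," *SIAM J. Computing*, **27**(1998).

[20] Sherstov, A. A., "The intersection of two halfspaces has high threshold degree," arXiv:0910.1862.

[21] Šíma, J., "Back-propagation is not efficient," *Neural Networks*, **9**(1996).

[22] Sontag, E. D., "Feedforward nets for interpolation and classification," *J. Comp. Syst. Sci.*, **45**(1992).

[23] Viola, E., "The sum of $d$ small-bias generators fools polynomials of degree $d$," *Computational Complexity*, **18**(2009).

## APPENDIX

### Proof of Lemma 3.1

Negating variables preserves $m$-freeness, so assume $x=0$. Start with the uniform distribution on vectors of weight less than $m$, under whose product $f$ always equals $b$. We add the remaining vectors to the support in order of weight. It suffices to show that each addition can be made, independently of $f$ and $L$, so that $\mathbb Ef$ changes by at most $\eta2^{-w}$.

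Let $\varphi$ be the current distribution and $z$ the next vector. Number $m$ of the ones of $z$ from $1$ to $m$. For even $N$, tile $[N]^m$ by boxes of side 2. For each box $c$ draw a uniform sign $b_c$. Put the cells of $c$ with even coordinate sum into a set $T$ if $b_c=1$, and those with odd sum otherwise. Exactly half of every axis-parallel line lies in $T$.

Given $T$, choose $t^*\in T$ uniformly. For each cell $t$, let $z(t)$ be $z$ with its $j$th numbered one erased whenever $t_j\ne t_j^*$. The probability that $t^*$ agrees with $t$ on a set $J$ of coordinates is $N^{-|J|}$ for $J\ne[m]$, and $2N^{-m}\mathbf 1_T(t)$ for $J=[m]$. By inclusion–exclusion, the law of $z(t)$ is one fixed distribution $\psi_0$ when $t\notin T$ and another, $\psi_1$, when $t\in T$.

The distribution $\psi_0$ is supported on vectors strictly below $z$, all of which lie in the support of $\varphi$. The distribution $\psi_1$ is supported on these and $z$, and $\psi_1(z)>0$. Choose $\beta>0$ with $\beta\psi_0\le\varphi/2$, and put

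$$\varphi'=\varphi+\beta(\psi_1-\psi_0).$$

This adds exactly $z$ to the support.

Given $T$, fill the blocks of an array $x(t)$ independently. With probability $\beta$ use a fresh copy of $z(t)$. Otherwise use a value that is constant in $t$, drawn from $(\varphi-\beta\psi_0)/(1-\beta)$. Then $x(t)$ has law $\varphi'^L$ for $t\in T$ and $\varphi^L$ for $t\notin T$. Moreover, $f(x(t))$ is a grid.

Let $\Delta=\mathbb E_{\varphi'^L}f-\mathbb E_{\varphi^L}f$. For an even cell $t$ of box $c$ we have $\mathbb E[b_cf(x(t))]=\Delta/2$. By (2) and Lemma 2.1,

$$(N/2)^m\Delta^2/4\le2\zeta(N)N^m .$$

A large enough $N$ makes $|\Delta|\le\eta2^{-w}$. □

### Proof of Lemma 3.2

Define $e_1=2$ and $e_k=(k+1)(e_{k-1}+1)$. Put $h=e_{m-1}+1$ and $d=mh-1$.

Fix $w$ and $\delta$. Let $\mathcal P$ be the compact set of $d$-matched pairs $\theta=(\mu^-,\mu^+)$ with all probabilities at least $\delta$. Call $\theta$ *idle* if $\mu^-=\mu^+$. An *instance* consists of $L$, an $m$-free $f$, and $\theta_1,\dots,\theta_L\in\mathcal P$. Block $i$ is *active* if $\theta_i$ is not idle.

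The following objects are always chosen independently of the instance.

- An *experiment* is a finite set $\Omega$ with a distribution of full support that depends continuously on $\theta\in\mathcal P$. On an instance, we draw $\omega_i$ using $\theta_i$, independently for each block. We write $\omega=(z,y)$, where $z$ is the *record* and $y$ is a tuple of signs. The same letters denote the collections over all blocks.
- A *query* is a map $X:\Omega\to\{0,1\}^w$. Its *answer* is $f(X(\omega_1),\dots,X(\omega_L))$.
- A *monomial* is a finite product of answers. It is *$k$-local* if each of its queries depends only on the record and on at most $k$ fixed sign positions.
- A *probe* is a monomial $G$ in an experiment with one sign, which is uniform and independent of the record. Put $c_i(z)=\mathbb E[Gy_i\mid z]$. The *influence* of block $i$ is $\mathbb E\,c_i(z)^2$.

The influences of a probe sum to at most 1, and they are continuous in $\theta_1,\dots,\theta_L$.

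A quantity defined on instances is *negligible* if the following holds. For every $\epsilon>0$ there are finitely many probes and a $\tau>0$ such that its absolute value is at most $\epsilon$ whenever all active blocks have influence at most $\tau$ in these probes. Finite sums, bounded multiples and roots of negligible quantities are negligible.

Steps 1–5 prove that

$$\mathbb E_{\otimes\mu_i^+}f-\mathbb E_{\otimes\mu_i^-}f\quad\text{is negligible.}\tag{5}$$

Step 6 deduces the lemma.

**Step 1.** *For every probe, $\mathbb E\max_{i\text{ active}}|c_i(z)|$ is negligible.*

Fix $a>0$. Call $z$ *good* if $|c_i(z)|\ge a$ for some active $i$, and let $i(z)$ be the first such block. It suffices to show that $\Pr[z\text{ good}]<a$ when the active influences are at most a small enough $\tau$. Suppose otherwise. Each event $\{i(z)=i\}$ has probability at most $\tau/a^2$.

Give each block an independent uniform direction $j(i)\in[m]$ and $N$ independent samples of its record. For $t\in[N]^m$, let $z^t$ use sample number $t_{j(i)}$ in block $i$. For $t\ne t'$, the point $z^{t'}$ is distributed as $z^t$ with each block independently resampled with probability at least $1/m$.

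All outcomes of a record have probability bounded below, by compactness of $\mathcal P$. Hypercontractivity on product spaces [17, Chapter 10] therefore gives

$$\Pr[z^t,z^{t'}\in Z]\le\Pr[z\in Z]^{1+c}$$

for every event $Z$, where $c>0$ depends only on $m$ and the probe. Hence the expected number of distinct values $i(z^t)$, over good $z^t$, is at least $aN^m-N^{2m}(\tau/a^2)^c$. For $\tau$ small in terms of $N$, we can fix the directions and samples so that there are at least $aN^m/2$ distinct values.

Now draw the signs $y$ once, and consider the array $W=(G(z^t,y))_t$. If $G$ has $k$ queries, then $W$ is an entrywise product of $k$ grids. By (2) and Lemma 2.1,

$$a^3N^m/2\le2k\,\zeta(N)N^m .$$

This fails when $N$ is large.

**Step 2.** *Reduction to elementary pairs.*

Two experiments on the same set form a *pair of order $e$* if they coincide for idle $\theta$, and if the record together with any $e$ or fewer signs has the same law in both. The pair is *elementary* if there are exactly $e+1$ signs, and their conditional densities given the record, relative to the uniform distribution, are

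$$1\qquad\text{and}\qquad1+\gamma\,y^{(1)}\cdots y^{(e+1)},\qquad|\gamma|\le2^{-m-3}.$$

Here $\gamma=\gamma(\theta,z)$ is continuous in $\theta$ and vanishes for idle $\theta$. The *gap* of a monomial is its second expectation minus its first.

We claim that the gap in a pair of order $e$ is a fixed finite sum of gaps in elementary pairs of order $e$. In each of these, every old sign is a function of the new record and at most one new sign. In particular, locality is preserved.

The two conditional densities are at least some constant $3\beta>0$. They differ by $\sum_{|J|>e}c_Jy^J$, where $y^J$ is the product of the signs in $J$ and $|c_J|\le2$. Pass from one to the other by adding the terms $c_Jy^J/T$ one at a time, cycling $T$ times through the sets $J$. For a large fixed $T$, every intermediate density $\lambda$ is at least $2\beta$. Each step then has the form

$$(1-\beta)\lambda'+\beta\cdot1\ \longrightarrow\ (1-\beta)\lambda'+\beta(1+\gamma y^J),$$

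where $\lambda'=(\lambda-\beta)/(1-\beta)>0$ and $|\gamma|\le2^{-m-3}$.

Record which component of this mixture is used. In the first component, record all the signs and supply $e+1$ unused uniform ones. In the second, record all signs outside a fixed $(e+1)$-subset of $J$, and absorb the recorded factors of $y^J$ into $\gamma$. The result is an elementary pair.

**Step 3.** *A $k$-local monomial has negligible gap in every pair of order $e_k$.*

The proof is by induction on $k$, in the manner of [23]. By Step 2 we may assume that the pair is elementary.

For $k=1$ the monomial is $G_1G_2G_3$, where $G_j$ depends on the records and on the $j$th sign of each block. For fixed $z$, Fourier expansion gives the gap

$$\sum_{\emptyset\ne S\subseteq[L]}\Big(\prod_{i\in S}\gamma_i\Big)\widehat G_1(S)\widehat G_2(S)\widehat G_3(S).$$

Since $\sum_S|\widehat G_2(S)\widehat G_3(S)|\le1$, its absolute value is at most the maximum of $2^{-|S|}|\widehat G_1(S)|$ over nonempty sets $S$ of active blocks.

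Form a probe from $G_1$ as follows. In each block, with probability $1/2$, move the sign into the record and replace it by an unused one. Fix $i\in S$. With probability $2^{-|S|}$, the sign of $i$ is the only one in $S$ not moved. In that case $\widehat G_1(S)$ is a Fourier coefficient of $c_i$ as a function of the moved signs, so the mean of $|c_i|$ is at least $|\widehat G_1(S)|$. The gap is thus bounded by the negligible quantity of Step 1.

Let $k\ge2$. Divide the $e_k+1$ signs into one sign $x$ and $k+1$ groups of $e_{k-1}+1$ signs. Write $y$ for the groups and $\chi(y)$ for the product of their signs. In both experiments $y$ is uniform given $z$. Factor the monomial as $GG'$, where $G$ contains the queries that use $x$. Let $a(z,y)$ be the difference between the two conditional expectations of $G$ given $(z,y)$. The gap is $\mathbb E[aG']$.

Each query of $G'$ misses some group. Applying Cauchy–Schwarz once per group, as in [3], gives

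$$|\mathbb E[aG']|^{2^{k+1}}\le\mathbb E\prod_{t\in\{0,1\}^{k+1}}a(z,y^t).$$

Here each group has two independent copies, and $y^t$ uses copy $t_j$ of group $j$. Expanding the differences, the right side becomes

$$\sum_{U\subseteq\{0,1\}^{k+1}}(-1)^{|U|}\,\mathbb E_U\prod_tG(z,x^t,y^t),\tag{6}$$

where under $\mathbb E_U$ the signs of a block have conditional density $\prod_{t\in U}(1+\gamma x^t\chi(y^t))$.

This density is a sum of terms $\gamma^{|V|}\prod_{t\in V}x^t\chi(y^t)$ over $V\subseteq U$. The $y$-part of a term is either constant or contains a whole copy of a group. So given $z$ and all the $x^t$, any $e_{k-1}$ of the $y$-signs are uniform. With the $x^t$ placed in the record, the monomial in (6) is $(k-1)$-local. By induction, we may make the $y$-signs uniform and independent of that record at negligible cost.

The marginal density of the $x^t$ consists of the terms with constant $y$-part. None of these has $|V|=1$ or $|V|=2$, so the $x^t$ are pairwise uniform. With $y$ placed in the record, the monomial is 1-local. By the case $k=1$, we may also make the $x^t$ uniform and independent.

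The resulting expectation does not depend on $U$. Hence the alternating sum (6) is negligible.

**Step 4.** *Let $p\ge m$ and $\epsilon>0$. There is $N$ with the following property. Let $F_u=f(x(u))$, $u\in\{0,\dots,N\}^p$, be a random array in which each bit of $x(u)$ depends on at most one coordinate of $u$. Suppose its law is invariant under permuting the values of any one coordinate. Then $F_{(0,\dots,0)}$ agrees, with probability at least $1-\epsilon$, with a Boolean function of the entries whose index has fewer than $m$ zeros.*

This is a version of the approximation by low-arity fibers due to Chernikov and Towsner [8]. We give an entropy proof.

Let $W$ be the collection of those entries. We show by induction on the number of zeros of $u$ that $H(F_u\mid W)\to0$ as $N\to\infty$, uniformly over all such arrays. With fewer than $m$ zeros there is nothing to prove.

Otherwise, let $m$ of the zero coordinates of $u$ range over $\{0,\dots,N'-1\}$. This slice is a grid. By symmetry and the chain rule, the entropy of $F_u$ given the rest of the slice is at most $\zeta(N')$. The other entries of the slice have fewer zeros. For fixed $N'$, their total entropy given $W$ tends to zero by induction. Letting $N'$ grow completes the induction.

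Finally, guessing the likelier value of a bit has error probability at most its conditional entropy.

**Step 5.** *Proof of (5).*

View the bits of a block as signs and apply Step 2. It suffices to treat one answer $F(z,y)$ in an elementary pair with $d+1=mh$ signs, where each input bit of $f$ depends on the record and at most one sign.

Divide the signs into $m$ groups of size $h$, and take two copies of each group. For $t\in\{0,1\}^m$, let $y^t$ use copy $t_j$ of group $j$, and let $\chi_t$ be the product of its signs. For $U\subseteq\{0,1\}^m$ and $j\in[m]$, give the signs of each block the conditional density

$$Q_{U,j}=\Big(1+\gamma\sum_{t\in U,\ t_j=0}\chi_t\Big)\Big(1+\gamma\sum_{t\in U,\ t_j=1}\chi_t\Big).$$

For $V\subseteq\{0,1\}^m$, define

$$\langle U,V\rangle_j=\mathbb E_{Q_{U,j}}\prod_{t\in V}F(z,y^t).$$

*Claim. If $U\cap V=U'\cap V$, then $\langle U,V\rangle_j-\langle U',V\rangle_{j'}$ is negligible for all $j,j'$.*

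To prove the claim, put $M=2^m$ and write

$$Q_{U,j}=\sum_{t\in V}\frac1{2M}\big(1+2M\gamma\,\mathbf 1_U(t)\chi_t\big)+\Big(1-\frac{|V|}{2M}\Big)\widetilde Q .$$

Since $|\gamma|\le1/(8M)$, all components are positive densities. Accordingly, give each block a *type* in $V\cup\{*\}$, where $*$ stands for $\widetilde Q$.

The nonconstant characters in $\widetilde Q$ are of the form $\chi_t$ with $t\notin V$, or $\chi_t\chi_{t'}$ with $t_j\ne t'_j$. Each involves at least $h$ signs, and none is a function of $y^s$ for any $s\in V$. Thus any $e_{m-1}$ signs are uniform under $\widetilde Q$. Also, for $s\in V$, the signs $y^s$ are uniform given the record and any type other than $s$.

Fix $s\in V$ and $\epsilon>0$, and take $N$ from Step 4 with $p=mh$. In every block, draw $N$ fresh uniform signs for each of the $p$ positions of $y^s$. Define $F^s_u$ from $F(z,y^s)$ as follows: in the blocks not of type $s$, replace the sign in position $a$ by its fresh copy number $u_a$ whenever $u_a\ne0$.

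This array satisfies the hypotheses of Step 4. On a given instance, its law depends on $(U,j)$ only through $\mathbf 1_U(s)$. We may therefore replace $F(z,y^s)$ by a predictor that uses only entries with fewer than $m$ zeros, and that depends on $(U,j)$ only through $\mathbf 1_U(s)$. Doing this for all $s\in V$ changes the expectation by at most $M\epsilon$.

Add to the record the type, the fresh signs and, in blocks not of type $*$, all the original signs. Give the latter blocks unused uniform signs. The product of the predictors is now a linear combination of $(m-1)$-local monomials from a fixed finite list. Its coefficients are bounded independently of the instance. By Step 3, replacing $\widetilde Q$ by the uniform density has negligible effect.

After this replacement, both the experiment and the predictors depend on $(U,j)$ only through $U\cap V$. Since $\epsilon$ was arbitrary, the claim follows.

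Now define

$$\Delta_j(V)=\sum_{U\subseteq V}(-1)^{|V\setminus U|}\langle U,V\rangle_j,\qquad V_j=\{t:t_{j+1}=\dots=t_m=0\}.$$

By the claim, changing the subscript of $\Delta$ has negligible effect. The gap that we must bound is $\Delta_1(V_0)$.

We first show that $\Delta_m(V_m)$ is negligible. Let $D$ be an $m$-variable function that is not a projection of $f$. The map $t\mapsto F(z,y^t)$ is a projection of $f$, so

$$\prod_t\big(F(z,y^t)-1+D(t)\big)=0$$

identically. Expanding gives $\sum_Va_V\langle U,V\rangle_m=0$ for every $U$, where $|a_V|\le1$ and $a_{V_m}=1$. Multiply by $(-1)^{|U|}$ and sum over $U$. For $V\ne V_m$, pair the sets $U$ that differ in one fixed vertex outside $V$. By the claim, these terms cancel up to a negligible amount. What remains is $\Delta_m(V_m)$, which is therefore negligible.

Next, fix the records and both copies of every group other than $j$. Put

$$\Psi=\sum_{U\subseteq V_{j-1}}(-1)^{|V_{j-1}\setminus U|}\ \mathbb E\Big[\prod_{\text{blocks}}\Big(1+\gamma\sum_{t\in U}\chi_t\Big)\prod_{t\in V_{j-1}}F(z,y^t)\Big],$$

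where the expectation is over a uniform copy 0 of group $j$. The two factors of $Q_{U,j}$ involve different copies of group $j$. The set $V_j$ consists of $V_{j-1}$ and its reflection in direction $j$. Averaging over the records and over uniform values of the other groups therefore gives

$$\Delta_j(V_{j-1})=\mathbb E\Psi,\qquad\Delta_j(V_j)=\mathbb E\Psi^2 .$$

Hence $\Delta_j(V_{j-1})^2\le\Delta_j(V_j)$. Descending from $j=m$ to $j=1$ shows that $\Delta_1(V_0)$ is negligible. This proves (5).

**Step 6.** *Choosing the $q_i$.*

By (5), there are $c$ probes and a $\tau>0$ such that the difference in (5) is at most $\eta$ in absolute value whenever all active blocks have influence at most $\tau$ in them.

For $q\in[0,1]^L$, the function $f_s$ and the factors of $P_s^\pm$ form an instance for each $s\le k$. Let $T_i(q)$ be the total influence of block $i$ over these $k$ instances and $c$ probes. Then $T_i$ is continuous and $\sum_iT_i(q)\le kc$.

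Let $\pi(x)=\min(1,\max(0,x))$. By Brouwer's fixed point theorem there is a $q$ with

$$q_i=\pi\big(2T_i(q)/\tau-1\big)\qquad\text{for all }i.$$

If $q_i>0$ then $T_i(q)>\tau/2$, so at most $K=\lceil2kc/\tau\rceil$ of the $q_i$ are nonzero. If $T_i(q)\ge\tau$ then $q_i=1$, so block $i$ is idle in every instance. All active blocks thus have influence below $\tau$, and

$$|\mathbb E_{P_s^+}f_s-\mathbb E_{P_s^-}f_s|\le\eta$$

for every $s$. □
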